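# A DICHOTOMY FOR APPROXIMATELY SOLVING SEMIALGEBRAIC LEAST-ELEMENT PROBLEMS BY LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle and Pang used least elements of polyhedral sets to explain why certain complementarity problems can be solved by linear programming. Least elements exist without convexity, and we determine how much non-convexity this approach can bear. We consider systems with bounded variables and constraints $x_i\ge g(x)$. Each $g$ is an isotone affine function or comes from a fixed finite family of isotone, lower semicontinuous, semialgebraic functions defined over the rationals.

Suppose that, for each function in the family, the set where it fails to be locally convex along non-negative directions contains no arbitrarily long strictly increasing sequences. Then a sequence of linear programs, solved through a separation routine, either proves infeasibility or gives a point below all feasible points whose complementarity residual is at most $\varepsilon$. The time is polynomial in the input length and $\log(1/\varepsilon)$. For every other family, it is NP-hard to distinguish feasible systems from systems with no $\varepsilon$-feasible point.

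For $C^2$ functions on a box, the dividing line is copositivity of the Hessian. For piecewise linear functions, the dichotomy holds for exact solution.

AMS Subject Classifications: 90C33, 90C05, 90C60, 06A12, 14P10

Key Words: Complementarity, Least element, Linear programming, Order-convexity, Computational complexity

## 1. INTRODUCTION

We consider the problem of finding the least vector $x\in R^n$ such that

$$(1.1)\qquad l\le x\le u,\qquad x_{i(\nu)}\ge g_\nu(x)\quad(\nu=1,\dots,m),$$

where the functions $g_\nu$ are isotone and lower semicontinuous. The index $i(\nu)$ is the *head* of constraint $\nu$. We count the bounds $x_i\ge l_i$ among the $m$ constraints and put

$$F_i(x)=\max\{g_\nu(x): i(\nu)=i\},\qquad S(\theta)=\{x\in[l,u]: F(x)\le x+\theta e\},$$

where $e$ is the vector of ones. Points of $S(\varepsilon)$ are called *$\varepsilon$-feasible*.

Each $S(\theta)$ is compact and closed under componentwise minima, so it has a least element unless it is empty. The least element of $S(0)$ satisfies $x=F(x)$. This is a complementarity condition: for each $i$, some constraint with head $i$ is tight.

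Cottle and Pang [4] studied linear complementarity problems $(q,M)$ for which $MX=Y+qc^T$, where $X$ and $Y$ are Z-matrices and certain sign conditions hold. In their principal case, the substitution $x=Xv/(1-c^Tv)$ produces a solution from the least element of

$$\{v: Xv\ge0,\ q+Yv\ge0\}.$$

Apart from the bounds, this is a system (1.1) with affine $g_\nu$. The lattice argument uses no convexity, and Tamir [18] had applied it to nonlinear Z-functions. Computing the least element by a linear program does use convexity. We have two aims: (1) to extend the linear programming approach to non-convex least-element problems, and (2) to show that, in the setting below, it extends no further unless P = NP.

A *gate* is an isotone, lower semicontinuous function $f:R^k\to R$ whose graph is semialgebraic over the rationals. Let $\Gamma$ be a set of gates. In a system (1.1) *over* $\Gamma$, the bounds are rational, and each $g_\nu$ is one of the following:

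- a rational affine function with non-negative slopes;
- a function $f(x_J)$, where $f\in\Gamma$ and $x_J$ is a list of variables.

A function is *order-convex* on a set if it is convex on every segment in that set whose endpoints are comparable. Define

$$N(f)=\{x\in R^k: f\text{ is order-convex on no neighborhood of }x\}.$$

A *chain* is a sequence $x^1<\dots<x^r$, with strict inequality in every component. The *height* of $f$ is the supremum of the lengths of the chains in $N(f)$.

**Theorem 1.1.** Let $\Gamma$ be a fixed finite set of gates. Let the input be a system (1.1) over $\Gamma$ and a rational $\varepsilon\in(0,1]$, written in binary.

(a) Suppose every gate in $\Gamma$ has finite height. Then a polynomial-time algorithm either reports correctly that $S(0)=\emptyset$, or returns a rational $y\in[l,u]$ with

$$(1.2)\qquad y\le F(y)\le y+\varepsilon e,\qquad y\le x\ \text{ for every }x\in S(0).$$

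The algorithm solves polynomially many linear programs, whose constraints are supplied by a separation routine.

(b) Suppose some gate in $\Gamma$ has infinite height. Then it is NP-hard to distinguish the case $S(0)\ne\emptyset$ from the case $S(\varepsilon)=\emptyset$.

The algorithm in (a) distinguishes the two cases in (b), so the theorem is a dichotomy. Note that (1.2) bounds the residual. It does not bound the distance to the least element, nor does it certify exact feasibility. Already with products as gates, approximating the least element within a constant distance is as hard as deciding the sign of an integer given by an arithmetic circuit [9].

We review the closest earlier work. The polyhedral theory goes back to Cottle and Veinott [5]. Monotone convergence of Newton's method for order-convex maps is classical [13]. Quantitative bounds are known for polynomial systems with non-negative coefficients [7], [17]. Etessami, Stewart and Yannakakis [8] combined Newton's method with linear programming to approximate the solutions of probabilistic max-polynomial systems in polynomial time. Our algorithm follows that idea, but it admits all order-convex gates, as well as certain jumps and concave kinks. It does not assume the nonexpansiveness used in work on contractions such as [16].

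If arbitrary linear inequalities are allowed, every closed non-convex semilinear constraint leads to an NP-complete problem [2]. For semilinear constraints closed under a lattice operation, Bodirsky and Mamino [3] found a tractable subclass, which is closely related to the piecewise linear case of (a). They left the complexity of the full class open.

Three devices in the proofs have antecedents. The count in Lemma 2.6 is modeled on Radzik's analysis of Newton's method [15]. The recursion (2.8) is related to constructions in [11] and [19]. Encoding Boolean variables in one number, which is then tested against a parabola, recalls [14].

We use standard facts about semialgebraic sets: quantifier elimination and transfer, smooth cell decomposition, the dimension inequality for frontiers, definable choice, curve selection, and the monotonicity and power growth of functions of one variable (see [6]). We also need the following two results.

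**Proposition 1.2.**

(i) [12] In fixed dimension, one can find an integer point in a convex semialgebraic set, or determine that there is none, in polynomial time. Here the set is given by a quantifier-free formula with rational coefficients and bounded degrees.

(ii) [10, Chapter 6] Suppose a polyhedron is defined by rational inequalities of polynomial length and has a polynomial-time separation routine. Then linear programs over it can be solved in polynomial time. When an optimum exists, a dual solution of polynomial size can also be found.

**Proposition 1.3** [1, Section 3]. Let $\mathbb K$ be a non-Archimedean real closed field. Let $G$ be the multiplicative group $\mathbb K_{>0}$ modulo the elements that are neither infinite nor infinitesimal. Write this ordered group additively, and let $\mathrm{val}$ be the quotient map. If $A\subseteq\mathbb K_{>0}^k$ is semialgebraic, then $\mathrm{val}(A)$ is a finite union of sets, each defined by finitely many conditions $\lambda(w)=\gamma$ or $\lambda(w)>\gamma$, with $\lambda$ an integer linear form and $\gamma\in G$.

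We write $x\wedge y$ and $x\vee y$ for the componentwise minimum and maximum, $e_j$ for a unit vector, and $e_I$ for the indicator vector of a set $I$. The length of the input, including $\varepsilon$, is $L$. Constants may depend on $\Gamma$. A function given on a rational box is extended to $R^k$ by first projecting its argument onto the box.

## 2. CONNECTION WITH ORDER-CONVEXITY

**2.1. General discussion.** Since a gate is isotone and lower semicontinuous, it is continuous from below:

$$(2.1)\qquad x^j\le x,\quad x^j\to x\quad\Longrightarrow\quad f(x^j)\to f(x).$$

The set $N(f)$ is closed, and it is semialgebraic by quantifier elimination.

**Example 2.1.** The following gates have finite height.

- Every convex gate.
- The product $x_1x_2$ on $[0,1]^2$.
- The components $v_i/(1-c^Tv)$ of the fractional map in [4], with $c\ge0$, on a non-negative box where $c^Tv<1$.
- The function $\min(1,x_1+x_2)$, and the indicator function of $\{x_1>0,\ x_1x_2>1\}$.

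In the second and third cases the Hessian has non-negative entries, so Corollary 2.9 below applies. In the last case, $N(f)$ is a decreasing curve. In contrast, $\min(x_1,x_2)$ has infinite height, and so do $\sqrt x$ and $x/(1+x)$ on $[0,1]$. □

**Remark.** The form (1.1) loses no generality. Let $A\subseteq[l,u]$ be compact, semialgebraic over the rationals, and closed under $\wedge$. Let $c(x)$ be the least element of $A\cup\{u+e\}$ above $x\wedge(u+e)$. The components of $c$ are gates, and $A=\{x\in[l,u]:x\ge c(x)\}$.

For a gate of finite height, define the *level* $\mathrm{lev}(x)$ as the greatest length of a chain in $N(f)$ all of whose members are $<x$. The level is bounded, integer-valued, isotone, lower semicontinuous and semialgebraic.

**Lemma 2.2.** Let $f$ have finite height and let $y\in R^k$. There is a $\delta>0$ such that $f$ is order-convex on $\{w:y-\delta e<w\le x\}$ for every $x\ge y$ with $\mathrm{lev}(x)=\mathrm{lev}(y)$.

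Proof: Choose $\delta$ so that $\mathrm{lev}(y-\delta e)=\mathrm{lev}(y)$. A point $w\in N(f)$ with $y-\delta e<w<x$ would extend a longest chain below $y-\delta e$ to a longer chain below $x$. Hence this open box misses $N(f)$. Convexity on a segment is a local property, so $f$ is order-convex on the open box. To include the upper faces, translate a segment by $-te$, let $t\downarrow0$, and apply (2.1). □

**2.2. The set $N(f)$.** We next show that infinite height always has one of two local causes. The first step passes from long chains to an arc.

**Lemma 2.3.** A semialgebraic set $A\subseteq R^k$ contains arbitrarily long chains if and only if

$$(2.2)\qquad\text{some }p\in R^k\text{ lies in the closure of }\{x\in A:x<p\}.$$

In that case, $A$ contains a semialgebraic $C^1$ arc whose derivative is positive in every component.

Proof: If (2.2) holds, curve selection gives an arc in $A$ that tends to $p$ from strictly below. Near its end, every component is $C^1$ with positive derivative. Such an arc contains chains of every length.

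Conversely, suppose $A$ has arbitrarily long chains. Color a triple $x<x'<x''$ by the set of indices $i$ for which $x'_i\le(x_i+x''_i)/2$. By Ramsey's theorem there are arbitrarily long monochromatic chains. In each coordinate of such a chain, either the distance from the first point at least doubles at every step, or the distance to the last point is at least halved at every step. By thinning the chain we may replace the factor 2 by an arbitrarily large one.

Pass to a non-principal ultrapower $\mathbb K$ of $R$ indexed by the natural numbers. We obtain a chain $x^1<x^2<\cdots$ in the extension $A(\mathbb K)$, a point $c\in\mathbb K^k$, and increasing changes of coordinates

$$y_i=x_i-c_i\qquad\text{or}\qquad y_i=1/(c_i-x_i),$$

such that all $y^j_i$ are positive and all ratios $y^{j+1}_i/y^j_i$ are infinite. Let $A'\subseteq\mathbb K_{>0}^k$ be the image of the part of $A(\mathbb K)$ on which the new coordinates are defined and positive.

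The vectors $\mathrm{val}(y^j)$ increase strictly in every component. Two of them, say $w=\mathrm{val}(y^j)$ and $w'>w$, lie in the same set of the union given by Proposition 1.3. The linear forms in the equations of this set vanish at $w'-w>0$. By Fourier–Motzkin elimination, they also vanish at some integer vector $d>0$. Therefore $w+td\in\mathrm{val}(A')$ for $0\le t\le t_0$, with some $t_0>0$ in $G$.

Choose $T$ with $\mathrm{val}(T)=t_0$; it is infinite. For each $\tau\in[1,T]$ there are $y\in A'$ and a natural number $C$ such that

$$C^{-1}\le y_i/(y^j_i\tau^{d_i})\le C\qquad(i=1,\dots,k).$$

By countable saturation of $\mathbb K$, one $C$ serves for all $\tau$. By definable choice we may take $y=y(\tau)$ semialgebraic.

Split $[1,T]$ into finitely many points and intervals on which each $y_i(\tau)$ is continuous and either constant or strictly monotone. For one of these intervals the ratio of the endpoints is infinite. On it every $y_i(\tau)$ must be strictly increasing. Thus the first-order statement (2.2) holds over $\mathbb K$, and hence over $R$. □

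In particular, it is decidable whether a given gate has finite height.

**Proposition 2.4.** If a gate $f$ has infinite height, then at least one of the following holds.

(H1) There are $p\in R^k$, a vector $d>0$ and numbers $\alpha,\beta>0$ such that
$$f(p+td)=f(p)+\alpha t-\beta t^2+o(t^2).$$

(H2) There are $p\in R^k$ and vectors $a,b\ge0$ such that $a-b$ has components of both signs and
$$f(p+w)=f(p)+\min(a^Tw,\,b^Tw)+o(\|w\|).$$

Proof: Suppose neither holds. Partition $R^k$ into semialgebraic $C^2$ cells on each of which $f$ is $C^2$. On the open cells we have $d^T\nabla^2f\,d\ge0$ for all $d>0$. Otherwise (H1) would hold, with $\alpha>0$ because $f$ is isotone.

There is a closed semialgebraic set $E$ of dimension at most $k-2$ that contains all cells of dimension at most $k-2$ and has the following properties. Near each point outside $E$ of a $(k-1)$-cell:

- the complement of the cell consists of two sides, each lying in an open cell;
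- on each side, the partial derivatives of $f$ extend continuously to the cell, with values in $[0,\infty]$;
- either all tangent spaces of the cell contain a positive vector, or none does.

For the second property, note that the one-sided cluster sets of a partial derivative are intervals, while the frontier of its graph has dimension at most $k-1$.

Let $\Sigma$ consist of the points outside $E$ of the $(k-1)$-cells at which there is no positive tangent vector. By Lemma 2.3, chains in $\Sigma$ have bounded length. The same is true of the closure $\overline\Sigma$, since strict inequalities survive small perturbations. It suffices to show that $N(f)\subseteq\overline\Sigma$.

Let $p\notin E\cup\Sigma$ lie in a $(k-1)$-cell. The cell contains a $C^1$ curve $\gamma$ with $\gamma(0)=p$ and $\tau=\gamma'(0)>0$. Every $x$ near $p$ satisfies $\gamma(-t)\le x\le\gamma(t)$ with $t=O(\|x-p\|)$. Since $f\circ\gamma$ is $C^1$, isotonicity gives

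$$|f(x)-f(p)|=O(\|x-p\|).$$

The same reasoning shows that $f$ is continuous at nearby points of the cell.

Each side is entered from $p$ by some positive direction close to $\tau$. Integrating along these directions, we see from the last estimate that the one-sided limits $a,b\ge0$ of the gradient at $p$ are finite. They agree on the tangent space, by continuity across the cell. So the first-order part of $f$ at $p$ is either $\max(a^Tw,b^Tw)$ or $\min(a^Tw,b^Tw)$. If $a\ne b$, then $a-b$ has components of both signs, because it is orthogonal to $\tau$. As (H2) fails, the first-order part is the maximum.

Now let $U$ be an open box that misses $\overline\Sigma$. Consider a segment in $U$ with positive direction that avoids $E$ and crosses the $(k-1)$-cells transversally. Along it, $f$ is continuous, it is convex between the finitely many crossings, and its derivative does not drop at a crossing. Hence $f$ is convex on the segment. Every segment in $U$ with comparable endpoints is a limit from below of such segments. By (2.1), $f$ is order-convex on $U$. □

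**2.3. The case where every gate has finite height.** Let $B\ge1$ bound the absolute values of the variables and of the functions $g_\nu$ when each argument ranges within one unit of its bounds. Gates grow at most polynomially, so we may take $B=2^{O(L)}$. Put

$$\eta=\varepsilon^2/(100B).$$

For $y\in[l,u]$, let $\Omega(y)$ be the set of $x\in[y,u]$ at which every gate constraint has the same level as at $y$. This set is compact, and it contains $[y,x]$ whenever it contains $x$. By Lemma 2.2, every $F_i$ is order-convex on it.

Fix a sufficiently large integer $Q=2^{O(L)}$; its size is determined by the rounding in Lemma 2.6. A *cut at* $y$ for a gate constraint $x_i\ge f(x_J)$ is an affine function $\alpha$ of the arguments of $f$ such that:

- its slopes are non-negative;
- its coefficients are multiples of $1/Q$ of absolute value at most $Q$;
- $\alpha(w)\le f(w)$ whenever $y_J\le w\le u_J$ and $\mathrm{lev}(w)=\mathrm{lev}(y_J)$.

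The only cut of an affine constraint is its own right-hand side. A cut inherits the head of its constraint, and we regard it as a function of $x$. Thus a cut with head $i$ is at most $F_i$ on $\Omega(y)$. Define

$$P(y,\theta)=\{x\ge y:\ x_i\ge\alpha(x)-\theta\ \text{ for every }i\text{ and every cut }\alpha\text{ at }y\text{ with head }i\}.$$

This polyhedron is closed under $\wedge$.

For one gate constraint, the cuts violated by a given pair $(x,\theta)$ are, after scaling by $Q$, the integer points of a convex semialgebraic set of fixed dimension. That set is described by a fixed formula with rational parameters. By Proposition 1.2, linear programs in $(x,\theta)$ subject to $x\in P(y,\theta)$ can be solved in polynomial time.

Cuts need not be valid outside $\Omega(y)$. The next lemma shows that they nevertheless yield valid lower bounds.

**Lemma 2.5.** Let $y\in[l,u]$ and $\sigma\in(2\eta,1]$ be rational. In polynomial time one can compute $y'\ge y$, each component of which is unchanged or a multiple of $\eta$, such that:

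(i) $y'_i\le F_i(y')$ whenever $y'_i>y_i$;

(ii) $y'\le z$ for every $z\in S(\sigma-2\eta)$ with $z\ge y$;

(iii) if $y'\in\Omega(y)$, then $P(y,\sigma)$ contains a point $\le y'$.

Proof: We construct a non-decreasing path from $y$, every point $x$ of which has the following property:

$$(2.3)\qquad x_i>y_i\quad\Longrightarrow\quad\alpha(x)\ge x_i+\sigma\ \text{ for some cut }\alpha\text{ with head }i.$$

Let $\theta_0$ be the least $\theta\ge\sigma$ for which $P(y,\theta)\ne\emptyset$. For $\theta\ge\theta_0$, let $\pi(\theta)$ be the least element of $P(y,\theta)$. As $\theta$ decreases from $2B$ to $\theta_0$, the point $\pi(\theta)$ rises from $y$. It satisfies (2.3), since a component above $y_i$ with no tight cut could be lowered. Its components are optimal values of parametric linear programs, so they are Lipschitz with a constant of polynomial length. If $\theta_0=\sigma$, the path ends at $\pi(\sigma)$.

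If $\theta_0>\sigma$, take a dual solution of the program that minimizes $\theta$. Its multipliers on the cuts sum to one and are supported on cuts tight at $\pi(\theta_0)$. Let $\lambda_i$ be the total multiplier of the cuts with head $i$, and let $I=\{i:\lambda_i>0\}$. For $i\in I$, let row $i$ of a matrix $A$ be the correspondingly weighted mean of the gradients of these cuts. Dual feasibility gives

$$\lambda_I^TA_{II}\ge\lambda_I^T.$$

So the non-negative matrix $A_{II}$ has spectral radius at least one. By the Perron–Frobenius theorem, there is a nonzero $d\ge0$, supported on $I$, with $A_{II}d_I\ge d_I$. Such a $d$ can be found by linear programming.

The ray $\pi(\theta_0)+td$ satisfies (2.3). For $i\in I$ this follows by averaging the tight cuts, and for $i\notin I$ it follows from isotonicity. Continue the path along this ray to a point outside $[l,u]$.

If the path ends in $\Omega(y)$, its endpoint is $\pi(\sigma)$, and we put $x=x'=\pi(\sigma)$. Otherwise, bisection finds points $x\le x'$ on the path, with $x\in\Omega(y)$ and $x'\notin\Omega(y)$, between which every cut changes by at most $\eta$. In both cases, obtain $y'$ from $x'$ by rounding up to a multiple of $\eta$ each component that exceeds $y_i$. Then (iii) holds.

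For any two points $x\le x'$ of the path that are this close, with $x\in\Omega(y)$, property (2.3) gives

$$(2.4)\qquad x'_i+\eta\le F_i(x)-(\sigma-2\eta)\qquad\text{whenever }x'_i>y_i.$$

This proves (i). If $z$ is as in (ii) and $x\le z$, the right side of (2.4) is at most $z_i$. Starting from $y\le z$ and moving along the path in small steps, we obtain (ii). □

We call the passage from $y$ to $y'$ a *round*. The algorithm starts at $y=l$ and works in *phases*. A phase starting at $y^0$ consists of a block of $K$ rounds with $\sigma=\varepsilon/2$, followed by a block of $K$ rounds with $\sigma=\varepsilon/8$. Here $K=(n+1)K_0+3$, and $K_0=O(nL)$ is given by Lemma 2.6. After each round we make three tests, in order.

1. If $y\not\le u$, report that $S(0)=\emptyset$.
2. If $y\in S(\varepsilon)$, return $y$.
3. If $y\notin\Omega(y^0)$, start a new phase at $y$.

We must show that one of the tests succeeds in every phase. For the next two lemmas, suppose that none succeeds in some phase. All its iterates then lie in $\Omega=\Omega(y^0)$.

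Call a point $x\ge y^0$ *reached* if it is at most the current iterate. A reached point belongs to $\Omega$. Below, rounds are counted within one block, with its value of $\sigma$, and we shall use at most $K$ of them. If $x$ is reached, each gate value at $x$, rounded down, is a constant cut. Hence Lemma 2.5(iii) gives

$$(2.5)\qquad x\text{ is reached}\quad\Longrightarrow\quad\text{the next iterate is}\ \ge F(x)-(\sigma+\eta)e.$$

**Lemma 2.6.** Let $v\ge0$ have support $I$, and let the segment from $a$ to $a+v$ lie in $\Omega$. Suppose that $F_i(x)\ge x_i+\sigma+4\eta$ for all $x$ on the segment and all $i\in I$. If $a$ is reached, then $a+v$ is reached within $K_0=O(nL)$ further rounds.

Proof: For $i\in I$ put

$$\varphi_i(s)=F_i(a+sv)-a_i-sv_i-\sigma.$$

By Lemma 2.2, this function is convex on an interval $(-\delta,1]$. On $[0,1]$ we have $4\eta\le\varphi_i\le2B$, and the left derivative $\varphi_i'$ is at least $-2B$.

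Suppose $x=a+sv$ is reached. We claim that for each $i\in I$ there is a cut $\alpha$ at the current iterate, with head $i$, such that

$$(2.6)\qquad\alpha(a+tv)-a_i-tv_i-\sigma\ \ge\ \varphi_i(s)+\varphi_i'(s)(t-s)-\eta\qquad(s\le t\le1).$$

Choose a constraint that gives both the value of $F_i$ at $x$ and its left derivative along the segment. If the constraint is affine, it supplies the cut.

Otherwise the constraint is given by a gate $f$. Choose a point $w<x_J$, close to $x_J$, at which $f$ is differentiable. By Lemma 2.2, the tangent function at $w$ is at most $f$ at every point above $x_J$ that has the level of $x_J$. For small $r>0$, the same lemma gives

$$\nabla f(w)^Tv_J\ge\big(f(w)-f(w-rv_J)\big)/r.$$

First take $r$ small, and then take $w$ close to $x_J$. By (2.1), the tangent function satisfies (2.6) with $\eta/2$ in place of $\eta$.

In the expansion of the tangent function about $w$, delete the terms of the arguments outside $I$. This preserves both its validity and the estimate just obtained. By (2.5), we have $x+\eta e_I\in\Omega$, so order-convexity bounds the remaining slopes by $2B/\eta$. For a suitable $Q=2^{O(L)}$, rounding these slopes and lowering the constant term gives a cut, at a loss of at most $\eta/2$. This proves the claim.

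Let $s'$ be the smallest of 1 and the numbers $s+\varphi_i(s)/(2|\varphi_i'(s)|)$, taken over those $i$ with $\varphi_i'(s)<0$. The right side of (2.6) is positive for $s\le t\le s'$.

Let $\pi$ be the point given by Lemma 2.5(iii) in the next round, and let $t\in[s,s']$ be greatest with $a+tv\le\pi$. If $t<s'$, then $\pi_i=a_i+tv_i$ for some $i\in I$. But

$$\pi_i\ge\alpha(\pi)-\sigma\ge\alpha(a+tv)-\sigma>a_i+tv_i.$$

Hence $t=s'$, and one round takes us from $s$ to $s'$.

If $s'<1$, charge the round to an index $i$ that determines $s'$. Then $|\varphi_i'(s)|\ge2\eta$. Either $\varphi_i'(s')>\varphi_i'(s)/2$, or convexity gives

$$\varphi_i(s')\le\varphi_i(s)+\varphi_i'(s')(s'-s)\le\tfrac34\varphi_i(s).$$

While $\varphi_i'$ is negative, both $\varphi_i$ and $|\varphi_i'|$ are non-increasing. Each index is therefore charged $O(\log(B/\eta))=O(L)$ times. □

The algorithm does not know the segment in Lemma 2.6. We are thus free to choose segments in the analysis.

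Let $\theta^*$ be the least $\theta\ge0$ for which $S(\theta)\cap\Omega\ne\emptyset$; it exists by compactness. For $\theta\ge\theta^*$ this intersection is closed under $\wedge$, and we denote its least element by $z(\theta)$. The points $z(\theta)$ decrease as $\theta$ grows. Since they are comparable, order-convexity shows that each component of $z(\theta)$ is convex in $\theta$. By minimality,

$$(2.7)\qquad z_i(\theta)>y^0_i\quad\Longrightarrow\quad F_i(z(\theta))=z_i(\theta)+\theta.$$

**Lemma 2.7.** If $\theta>\theta^*$ and $\theta\ge\sigma+4\eta$, then $z(\theta)$ is reached within $nK_0$ rounds.

Proof: Write $z=z(\theta)$, $z^*=z(\theta^*)$ and $v=z^*-z\ge0$. If $z_i>y^0_i$, then

$$z_i+\theta=F_i(z)\le F_i(z^*)\le z_i^*+\theta^*,$$

so $v_i>0$. As $\lambda$ decreases from a large value to 0, the point

$$x(\lambda)=(z-\lambda v)\vee y^0$$

therefore runs from $y^0$ to $z$ along at most $n$ segments in $\Omega$.

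We have $x(\lambda)\le z^*$ and $z\le(x(\lambda)+\lambda z^*)/(1+\lambda)$. For $z_i>y_i^0$, isotonicity and order-convexity give

$$F_i(x(\lambda))\ge(1+\lambda)F_i(z)-\lambda F_i(z^*)\ge z_i-\lambda v_i+\theta.$$

So Lemma 2.6 applies to each segment in turn. □

Proof of Theorem 1.1(a): We first derive a contradiction from the supposition that no test succeeds in a phase.

*Case 1: $\theta^*\le\varepsilon/4$.* Use the first block, where $\sigma=\varepsilon/2$. By Lemmas 2.7 and 2.5(ii), its last iterate satisfies

$$z(\sigma+4\eta)\le y\le z(\sigma-2\eta).$$

Convexity of $z(\theta)$ gives

$$z(\sigma-2\eta)-z(\sigma+4\eta)\le\frac{6\eta}{\varepsilon/4}\,2Be\le\frac\varepsilon2\,e.$$

Hence

$$F(y)\le F(z(\sigma-2\eta))\le z(\sigma-2\eta)+\sigma e\le y+\varepsilon e,$$

and test 2 succeeds.

*Case 2: $\theta^*>\varepsilon/4$.* Use the second block, where $\sigma=\varepsilon/8$. Then $\theta^*\ge\sigma+5\eta$. As $\theta\downarrow\theta^*$, the points $z(\theta)$ increase to a point of $S(\theta^*)\cap\Omega$ below $z^*=z(\theta^*)$, and hence to $z^*$ itself. Apply Lemma 2.7 with $\theta$ close to $\theta^*$. By (2.5) and (2.7), one more round reaches $z^*$.

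Let $I=\{i:F_i(z^*)=z_i^*+\theta^*\}$. This set is nonempty by the minimality of $\theta^*$. By (2.5), the next round reaches $z^*+\eta e_I$, which therefore lies in $\Omega$. For $0<\eta'<\eta$, consider the simplex

$$\Delta=\{d\ge0:\ d_j=0\text{ for }j\notin I,\ e^Td=\eta'\}.$$

For $d\in\Delta\cup\{0\}$, Lemma 2.2 shows that $F(z^*+d+te_I)$ is convex in $t$ on a neighborhood of 0. It is thus continuous at $t=0$. By isotonicity, $F(z^*+d)$ is continuous at these points as a function of $d_I$. Choose $\eta'$ so small that $F_j(z^*+d)<z^*_j+\theta^*$ for all $j\notin I$ and $d\in\Delta$.

Put $D(d)=(F(z^*+d)-F(z^*))_I\ge0$. For $\rho>0$, Brouwer's theorem gives $d\in\Delta$ and $\mu>0$ with

$$D(d)+\rho e=\mu d_I.$$

If $\mu\le1$, then $z^*+d$ lies in $S(\theta)\cap\Omega$ for some $\theta<\theta^*$, which is impossible. Thus $\mu>1$. Letting $\rho\downarrow0$, we obtain $d\in\Delta$ with $D(d)\ge d_I$.

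As long as $z^*+td\in\Omega$, convexity gives $D(td)\ge td_I$ for $t\ge1$. For $0\le t\le1$ we have $D(td)\ge0\ge td_I-\eta e$. Therefore

$$F_i(z^*+td)\ge z_i^*+td_i+\sigma+4\eta\qquad(i\in I).$$

Let $x$ be the last point of this ray in the compact set $\Omega$. By Lemma 2.6 it is reached within $K_0$ rounds. By (2.5), the next round reaches $x+\eta e_I$. Then the ray continues in $\Omega$ beyond $x$, a contradiction.

So some test succeeds in every phase. Each new phase raises the level of some gate constraint, so there are $O(m)$ phases and $O(mn^2L)$ rounds. Every component of an iterate in the box is $l_i$ or a multiple of $\eta$, so the iterates have polynomial length. The tests evaluate affine inequalities and fixed semialgebraic conditions at rational points.

Finally, $l\le F(l)$, and Lemma 2.5(i) preserves the inequality $y\le F(y)$. Lemma 2.5(ii) keeps $y$ below every point of $S(0)$. Both possible outputs are therefore correct. □

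**2.4. The case where some gate has infinite height.** Fix such a gate $f$. We shall encode a Boolean formula in a single variable $s\in[0,\frac12]$.

A *program* is a list of assignments. Each defines a new variable from $s$ and earlier variables, either as a value of $f$ or as a maximum of isotone rational affine functions. Replacing "$=$" by "$\ge$" turns it into constraints of type (1.1).

The values of the *exact run* of the program satisfy these constraints. In the *perturbed run*, $\varepsilon$ is subtracted at every assignment. By isotonicity, every $\varepsilon$-feasible point dominates the perturbed run with the same $s$. We say that a program *computes a function within* $\zeta$ if the outputs of both runs differ from that function by at most $\zeta$, for all $s$ and all $\varepsilon$ below an accompanying rational threshold.

Put $h_j=2^{-j}$ and

$$U_j(s)=s^2-\mathrm{dist}(s,h_j\mathbb Z)^2,\qquad V_j(s)=s^2-\mathrm{dist}(s,h_j\mathbb Z+h_j/2)^2.$$

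The two distances add up to $h_j/2$. It follows that $U_0=0$, $V_0=s-\frac14$, and

$$(2.8)\qquad U_{j+1}=\max(U_j,V_j),\qquad V_{j+1}=\tfrac12(U_j+V_j)+h_j^2/16.$$

This program does not use $f$. The gate is needed only to cancel the term $s^2$.

**Lemma 2.8.** Given a rational $\zeta\in(0,1)$, one can construct in polynomial time a rational $\kappa>0$ and a program, with its threshold, that computes $\kappa s-s^2$ within $\zeta$.

Proof: Apply Proposition 2.4. Conditions (H1) and (H2) are first-order statements over the rationals, so their constants may be taken algebraic. They can then be approximated to any number of bits in polynomial time. The relative error of either expansion, on a neighborhood of radius $\delta$, is a semialgebraic function of $\delta$ that tends to zero. It is therefore $O(\delta^\rho)$ for some fixed $\rho>0$.

Under (H1),

$$\frac{f(p+\delta sd)-f(p)}{\beta\delta^2}=\frac{\alpha}{\beta\delta}\,s-s^2+O(\delta^\rho).$$

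Choose $\delta$ small, then approximate the constants by rationals, and then choose the threshold. Since $d>0$, a perturbed argument of $f$ lies between two nearby points of the line $p+td$. So the expansion also controls the perturbed run. All these numbers need only $O(1+\log(1/\zeta))$ bits.

Under (H2), choose indices $i,i'$ with $a_i>b_i$ and $a_{i'}<b_{i'}$, and put

$$w(x,y)=\frac{x}{a_i-b_i}\,e_i+\frac{y}{b_{i'}-a_{i'}}\,e_{i'}.$$

This map is isotone, and $(a-b)^Tw(x,y)=x-y$. For $|x|,|y|\le1$ and some constant $c>0$, we get

$$\frac{f(p+\delta w(x,y))+f(p+\delta w(y,x))-2f(p)}{\delta}=c\,\frac{x+y}2-|x-y|+O(\delta^\rho).$$

By adding a non-negative multiple of $x+y$, we may assume that $c$ is an integer. Thus

$$\chi(x,y)=c\,\frac{x+y}2-|x-y|$$

can be computed on this square within $2^{-r}$, using numbers and a threshold of $O(r)$ bits.

Let $W_j=(U_j+V_j)/2$. Then $W_0=s/2-1/8$, and (2.8) gives

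$$W_{j+1}=W_j+\tfrac14|U_j-V_j|+h_j^2/32.$$

Define $\psi_0=1/8$ and

$$\psi_{j+1}=(1+c/4)\,\psi_j+\tfrac14\chi(U_j,V_j)-h_j^2/32.$$

By induction,

$$\psi_j=\tfrac12(1+c/4)^j\,s-W_j.$$

Also $|W_j-s^2|\le h_j^2/4$, and the recursion magnifies errors by at most $2^{O(j)}$. It suffices to take $j$ and $r$ of order $1+\log(1/\zeta)$. □

Proof of Theorem 1.1(b): We reduce from 3-SAT. Let the formula have $N$ variables. To the positive literal $\lambda$ of variable $i$ assign $\omega_\lambda=U_{4i}$, and to the negative literal assign $\omega_\lambda=V_{4i}$. In both cases put $\tau_\lambda=16^{2i}$, and define $r_\lambda(s)\ge0$ by

$$r_\lambda(s)^2=\tau_\lambda\big(s^2-\omega_\lambda(s)\big).$$

The values $r_\lambda(s)$ of two opposite literals add up to $\frac12$.

Take programs that compute all the $\omega_\lambda$, and $\psi=\kappa s-s^2$, within $\zeta=16^{-2N}/1000$. Denote their output variables by $\tilde\omega_\lambda$ and $\tilde\psi$. For each clause $C$, add the constraint

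$$(2.9)\qquad\sum_{\lambda\in C}\tau_\lambda\big(\kappa s-\tilde\psi-\tilde\omega_\lambda\big)\ge\tfrac15.$$

After division by $\kappa\sum_{\lambda\in C}\tau_\lambda$, this is an affine constraint of type (1.1) with head $s$.

Bound $s$ by $0$ and $\frac12$, and give the other variables bounds wide enough for all exact runs. Choose $\varepsilon$ below the thresholds, and so small that $\varepsilon$-feasibility relaxes (2.9) by at most $0.001$. The construction takes polynomial time. In either run, the left side of (2.9) is within $0.006$ of $\sum_{\lambda\in C}r_\lambda(s)^2$.

Suppose that $\xi\in\{0,1\}^N$ satisfies the formula. Put $s=\frac12\sum_i\xi_i16^{-i}$. Every true literal has

$$r_\lambda(s)\ge\tfrac12-\tfrac1{30}=\tfrac7{15}.$$

Since $(7/15)^2-0.006>1/5$, the exact run is feasible.

Conversely, suppose there is an $\varepsilon$-feasible point. It dominates the perturbed run, so every clause satisfies

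$$\sum_{\lambda\in C}r_\lambda(s)^2\ge0.193>3/16.$$

Every clause therefore contains a literal with $r_\lambda(s)>\frac14$. No two such literals are opposite, so they can all be made true. □

We close with two classes of gates for which the criterion takes a familiar form.

**Corollary 2.9.** Let $\Gamma$ be a finite set of isotone $C^2$ functions, each semialgebraic over the rationals and given on a full-dimensional rational box. If every Hessian is copositive throughout its box, that is,

$$d^T\nabla^2f(x)\,d\ge0\qquad\text{for all }d\ge0,$$

then the conclusion of Theorem 1.1(a) holds. Otherwise the conclusion of Theorem 1.1(b) holds.

Proof: If the Hessian is copositive, $f$ is order-convex on its box. Then $N(f)$ lies in the $2k$ hyperplanes spanned by the facets of the box, and each hyperplane meets a chain at most once. If copositivity fails somewhere, it fails on an open set. That set lies in $N(f)$ and contains chains of every length. □

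**Corollary 2.10.** Let $\Gamma$ be a finite set of rational piecewise linear gates, not necessarily continuous. Suppose that no gate agrees, near some point $p$, with the minimum of two affine functions that are equal at $p$ and have incomparable gradients. Then feasibility of (1.1) can be decided, and the least element computed exactly, in polynomial time. Otherwise feasibility is NP-complete.

Proof: For a piecewise linear gate, (H1) is impossible, and (H2) describes precisely the excluded kink. Conversely, such a kink lies along a hyperplane that contains a positive direction, so it gives infinite height. By Proposition 2.4, the hypothesis is equivalent to finite height.

The epigraph of each gate is a finite union of rational polyhedra. Hence $\{(x,\theta):\theta\ge0,\ x\in S(\theta)\}$ is a union of polyhedra, each described with polynomially many bits. This puts feasibility in NP. It also shows that the least $\theta\ge0$ with $S(\theta)\ne\emptyset$ is either zero or at least $2^{-\mathrm{poly}(L)}$. Both assertions about feasibility now follow from Theorem 1.1.

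The least element of $S(0)$ is a vertex of one of the polyhedra making up $S(0)$, so it has polynomial length. Its components are found by bisection on the upper bounds, followed by rounding with continued fractions. □

**Remark.** After a change of sign, systems over the single gate $\min(x_1,x_2)$ consist of max-closed semilinear constraints. Corollary 2.10 thus shows in particular that the general problem left open in [3] is NP-complete.

## REFERENCES

[1] X. Allamigeon, S. Gaubert and M. Skomra, "Tropical spectrahedra", Discrete Comput. Geom. 63 (2020), 507–548.

[2] M. Bodirsky, P. Jonsson and T. von Oertzen, "Essential convexity and complexity of semi-algebraic constraints", Logical Methods in Computer Science 8 (2012); arXiv:1210.0420.

[3] M. Bodirsky and M. Mamino, "Tropically convex constraint satisfaction", Theory Comput. Syst. 62 (2018), 481–509; arXiv:1506.04184.

[4] R. W. Cottle and J. S. Pang, "A least-element theory of solving linear complementarity problems as linear programs", Technical Summary Report 1702, Mathematics Research Center, University of Wisconsin, Madison, December 1976.

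[5] R. W. Cottle and A. F. Veinott, Jr., "Polyhedral sets having a least element", Math. Programming 3 (1972), 238–249.

[6] L. van den Dries, "Tame topology and o-minimal structures", Cambridge University Press, 1998.

[7] J. Esparza, S. Kiefer and M. Luttenberger, "Computing the least fixed point of positive polynomial systems", SIAM J. Comput. 39 (2010), 2282–2335.

[8] K. Etessami, A. Stewart and M. Yannakakis, "Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations", Math. Oper. Res. 45 (2020), 34–62.

[9] K. Etessami and M. Yannakakis, "Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations", J. ACM 56 (2009).

[10] M. Grötschel, L. Lovász and A. Schrijver, "Geometric algorithms and combinatorial optimization", Springer, Berlin, 1988.

[11] P. Hrubeš and A. Yehudayoff, "Shadows of Newton polytopes", Proc. 36th Computational Complexity Conference, 2021.

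[12] L. Khachiyan and L. Porkolab, "Integer optimization on convex semialgebraic sets", Discrete Comput. Geom. 23 (2000), 207–224.

[13] J. M. Ortega and W. C. Rheinboldt, "Iterative solution of nonlinear equations in several variables", Academic Press, New York, 1970.

[14] P. M. Pardalos and S. A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard", J. Global Optim. 1 (1991), 15–22.

[15] T. Radzik, "Newton's method for fractional combinatorial optimization", Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992, 659–669.

[16] A. Soleymani and G. Farina, "A quasipolynomial algorithm for $\ell_\infty$ contractions", arXiv:2610.30122, 2026.

[17] A. Stewart, K. Etessami and M. Yannakakis, "Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata", J. ACM 62 (2015).

[18] A. Tamir, "Minimality and complementarity properties associated with Z-functions and M-functions", Math. Programming 7 (1974), 17–31.

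[19] D. Yarotsky, "Error bounds for approximations with deep ReLU networks", Neural Networks 94 (2017), 103–114.
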